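# Dynamic Procurement with Unknown Costs: Optimal Regret for Every Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic procurement. A buyer with budget $B$ posts a price to each of $T$ sellers, whose costs are drawn from an unknown distribution on $[0,1]$, and wants to buy as many items as possible. The best known regret against the optimal dynamic policy is the $\tilde O(T/B^{1/4})$ bound from Bandits with Knapsacks. We determine the minimax regret for every pair $(T,B)$, up to absolute constants. With $D=T-B>0$, it has order $\min\{D,\ D^{2/3}\ln^{1/3}(eT/D)\}$. In particular, it is $\Theta(T^{2/3})$ for every $B\le T/2$, however small. Our starting point is the allocation equivalent from network utility maximization, which describes an unknown threshold by the number of agents that the resource can serve. The resulting algorithm has regret $O(\mathrm{OPT}^{2/3})$, with no logarithmic factors. It also works when sellers arrive in random order, where it attains the optimal large-market ratio $1-1/e$ for additive values using only posted prices.

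## I. Introduction

Dynamic procurement is the problem of buying as much as possible from a stream of sellers with a fixed amount of money. A buyer who knows the market can plan with the following program:

$$
\underset{x\ge 0}{\text{maximize}}\ \int W(p)\,x(dp)\qquad\text{subject to}\quad \int pW(p)\,x(dp)\le B,\quad \int x(dp)\le 1. \tag{1}
$$

Here $W(p)$ is the expected quantity that all $T$ sellers together would supply at price $p$. The measure $x$ specifies the fraction of sellers who are offered each price. In applications such as crowdsourcing, $W$ is unknown and must be learned from accepted and rejected offers.

Procurement is one of the three basic examples of Bandits with Knapsacks (BwK), introduced by Badanidiyuru, Kleinberg and Slivkins [1]. For selling a limited supply, they obtain the optimal regret up to logarithms. For buying with a limited budget, they obtain $\tilde O(T/B^{1/4})$. This bound is at least $T^{3/4}$ whenever $B\le T$, and it is vacuous for $B\le1$. Among their open questions, they note that special cases may admit better algorithms, and that domain-specific lower bounds are known only for ordinary bandits and dynamic pricing [1, Section 1.4]. To our knowledge, the optimal regret of procurement has remained unknown.

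The main obstacle is that the scale of useful prices is unknown. A mesh chosen in advance must cover all scales, and the general BwK bound treats every purchase as if it could cost $1$.

Verma and Hanawal [2] face a related difficulty when dividing a resource $C$ among agents with an unknown common threshold. They observe that the threshold matters only through the number $M$ of agents that can be served. They therefore search over the *allocation equivalents* $C/M$ and then run a bandit algorithm.

We treat a seller's cost as such a threshold and search over the prices $B/M$. One such price no longer determines the optimal policy, but it determines the scale of that policy. We show that the scale can be found while losing only $O(M^{2/3})$ items, and that $O(M^{1/3})$ prices suffice afterwards. Our contributions are as follows:

- In Section II, we define the allocation equivalent of a market and show that it determines the optimal value within a factor of two.
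- In Section III, we give the algorithm PROC-SB, with regret $O(\mathrm{OPT}^{2/3})$. It allows arbitrary monotone supply functions and random-order arrivals.
- In Section IV, we treat budgets that almost suffice to buy every item. The algorithm PROC-AB has regret $O(1+D^{2/3}\ln^{1/3}(eT/D))$, where $D=T-B$.
- In Section V, we prove a matching lower bound for every budget, including the logarithmic factor.

### A. Related Work

Learning posted prices under a budget was introduced in [4], which gives a constant-factor approximation. The regret bounds of [5] compare with the best fixed price, a weaker benchmark than ours. For selling, the exponent $2/3$ was established in [11], [12], [1]. These results do not transfer to buying, because in procurement the price determines how much of the resource a trade consumes.

Budget-feasible mechanisms were introduced in [6], where $B/M$ appears as the proportional share. For additive values in large markets, an offline sealed-bid mechanism attains $1-1/e$ of the knapsack optimum, and no truthful mechanism does better [7]. Posted prices with known priors are studied in [8]. For random-order arrivals without priors, [9] gives a constant competitive ratio and [10] gives the ratio $1046$. These two results cover monotone submodular values and small markets, which we do not. The mechanisms of [4], [9], [10] also adapt a price of the form $B/M$, but their guarantees lose a constant fraction of the optimum.

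The allocation equivalent in [2] builds on [3]. Several other ingredients are also borrowed:

- Half of our price grid is a hyperbolic mesh, as in [1], placed at the learned scale.
- Playing a bandit algorithm against a learned Lagrange multiplier follows [13]. Our treatment of stopping and random order follows [14].
- The two learners are those of [15] and [16].
- The lower bound hides a small improvement among equally good prices, as in [11], and uses the change of measure of [17].

Unknown price scales in selling problems are studied in [18], [19].

## II. Problem Setting

There are $T$ sellers and a budget $B>0$, both known to the learner. Each seller has a nondecreasing supply function $q:[0,\infty)\to[0,1]$. In round $t$, the learner posts a price $p_t$, receives the quantity $q_t(p_t)$, and pays $p_tq_t(p_t)$. It observes nothing else. The total payment must never exceed $B$. To *pass* means to post $0$ and ignore the outcome. Let $X$ denote the total quantity bought.

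In the *i.i.d. model*, the supply functions are drawn independently from an unknown distribution. In the *random-order model*, they are arbitrary and arrive in uniformly random order. In both models, let
$$W(p)=\mathbb E\sum_{t=1}^Tq_t(p),$$
and let $V=V(W,B)$ be the supremum in (1).

We use two elementary properties of $V$. It is nondecreasing in $W$: if $W'\ge W$, multiply $x$ by the density $W/W'$. Also, $V(W,\theta B)\ge\theta V(W,B)$ for $\theta\in[0,1]$: replace $x$ by $\theta x$. Throughout, $0/0$ is read as $0$.

In the i.i.d. model, $\mathrm{OPT}$ is the supremum of $\mathbb E X$ over policies that know the distribution. The regret of a policy is $\mathrm{OPT}-\mathbb EX$. As in [1], we have $\mathrm{OPT}\le V$. Indeed, $q_t$ is independent of $p_t$, so the average law of the prices posted by any policy is feasible in (1) and has value $\mathbb EX$.

The *basic problem* of [1] is the i.i.d. model with $q_t(p)=\mathbf 1\{p\ge c_t\}$ and $c_t\in[0,1]$. A price above $1$ can then be implemented by posting $1$. We write $\mathcal R(T,B)$ for the minimax regret of the basic problem. It is zero if $B\ge T$.

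### A. Allocation Equivalent

**Definition 1.** Let $M^\star=\sup\{M>0: W(B/M)\ge M\}$, with $M^\star=0$ if this set is empty. When $M^\star>0$, we call $B/M^\star$ the *allocation equivalent* of the market.

If every seller has one item of cost $\theta$, then $M^\star=\min\{B/\theta,T\}$. Up to rounding, this is the quantity in [2, Lemma 1].

When costs differ, a single price need not be optimal. Suppose half of the sellers have cost $0$, the others have cost $1$, and $B=T/2$. Any single price buys about $T/2$ items, while alternating between $0$ and $1$ buys about $3T/4$. The next lemma shows that $M^\star$ still gives the right scale.

**Lemma 1.** *We have $W(B/M)\ge M$ for $0<M<M^\star$, and $W(B/M)\le M^\star$ for $M>M^\star$. Moreover, $M^\star\le V\le 2M^\star$.*

*Proof.* The map $M\mapsto W(B/M)$ is nonincreasing, which gives the first claim. If $M>M'>M^\star$, then $W(B/M)\le W(B/M')<M'$, which gives the second.

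For $M<M^\star$, placing mass $M/W(B/M)$ on the price $B/M$ is feasible and has value $M$. Now let $M>M^\star$ and let $x$ be feasible. Prices at most $B/M$ contribute at most $W(B/M)<M$ to its value. Higher prices contribute at most $M$, by the budget constraint. ∎

## III. Scarce Budget

The algorithm of this section works for every $B$ and is minimax optimal for $B\le T/2$. Suppose we know an integer $k\ge8$ with $V\le16k^3$. Choose the unit of money so that the budget equals $k^3$, and define

$$
A_k=\{j/k:1\le j\le k\}\ \cup\ \{k/j:1\le j\le k\}.
$$

The price $k/j$ is the allocation equivalent for buying $jk^2$ units. Let $V_A$ be the maximum of (1) over measures supported on $A_k$.

**Lemma 2.** *If $B=k^3$ and $V\le16k^3$, then $V_A\ge V-257k^2$.*

*Proof.* Take a feasible $x$ and move its mass as follows.

- For $p\le1$, move to the smallest grid price $a\ge p$ and multiply the mass by $W(p)/W(a)$. The quantity is unchanged, and each unit costs at most $1/k$ more.
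- For $1<p\le k$, move to $a=k/\lfloor k/p\rfloor\ge p$ and multiply the mass by $pW(p)/(aW(a))$. The spending is unchanged. Since $1/a\ge1/p-1/k$, each unit of money buys at most $1/k$ less.
- For $p>k$, delete the mass. Each unit of money bought at most $1/k$ there.

The total mass and the value do not increase. The value falls by at most $B/k=k^2$. The spending is at most $k^3+V/k\le k^3(1+16/k)$. Dividing the measure by $1+16/k$ restores feasibility and loses at most $16V/k\le256k^2$. ∎

### A. Bandit Learning and Pacing

A regret bound of order $\sqrt{|A_k|T}$ would be too weak, since $T$ can be much larger than $V$. We need a bandit algorithm whose error scales with the gain. We use the following form of the implicitly normalized forecaster [15].

**INF$(\gamma)$ on $K$ arms.** Maintain scores $\hat G_a$, initially zero. In each round, find the unique $\nu>\max_a\hat G_a$ for which the weights
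$$w_a=\frac{K}{\gamma^2(\nu-\hat G_a)^2}$$
sum to $1$. Draw arm $a$ with probability $P_a=(1-\gamma)w_a+\gamma/K$. On observing the gain $g$, add $g/P_a$ to $\hat G_a$.

**Lemma 3.** *Let $0<\gamma\le1/8$. Suppose that, given the past, arm $a$ yields in round $t$ a gain in $[0,1]$ with mean $\bar g_t(a)$. Over any fixed number of rounds, the gains $g_t$ of INF$(\gamma)$ satisfy*
$$
\mathbb E\sum_tg_t\ge(1-5\gamma)G^\star-\frac{2K}{\gamma},\qquad\text{where } G^\star=\max_a\mathbb E\sum_t\bar g_t(a).
$$

We control spending by projected gradient steps [16].

**Lemma 4.** *Let $\lambda_1=0$, and let $\lambda_{t+1}$ be the projection of $\lambda_t+\eta z_t$ onto $[0,\Lambda]$. For every real sequence $(z_t)$, every $\tau$, and every $\lambda\in[0,\Lambda]$,*
$$
\sum_{t\le\tau}\lambda_tz_t\ \ge\ \lambda\sum_{t\le\tau}z_t-\frac{\Lambda^2}{2\eta}-\frac\eta2\sum_{t\le\tau}z_t^2 .
$$

We also need two facts about sampling.

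**Lemma 5.**

*(a) Let $z_1,\dots,z_n$ have average $\bar z$, and let $\pi$ be a uniform permutation. Suppose $h_t\in[0,1]$ depends only on $\pi(1),\dots,\pi(t-1)$ and on randomness independent of $\pi$. Then*
$$\Big|\mathbb E\sum_th_t(z_{\pi(t)}-\bar z)\Big|\le2\Big(\sum_iz_i^2\Big)^{1/2}.$$

*(b) Let $\theta\in[0,1]$. Suppose a random supply curve $\hat W$ satisfies $\mathbb E\hat W(p)=\theta W(p)$ and $\operatorname{Var}\hat W(p)\le W(p)$ for all $p$. Then $\mathbb EV(\hat W,B)\ge\theta V-\sqrt V$.*

Lemmas 3–5 are proved in the Appendix.

### B. Algorithm PROC-SB

Procurement with a Scarce Budget (PROC-SB) first searches over the prices $B/M$ in increasing order. It tests the candidate $M$ on about an $M^{-1/3}$ fraction of the sellers. The time and money used by the tests then form geometric series, each dominated by its last term. This is why the unknown scale costs no logarithmic factor.

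---

**Algorithm 1: PROC-SB**

1. **Input:** $T,B$.
2. For $j=\lfloor\log_8T\rfloor$ down to $3$, offer $B/8^j$ to the next $\lceil T/2^j\rceil$ sellers. As soon as the quantity bought in this phase reaches $4^j/2$, set $k=2^j$ and go to line 4.
3. If no phase succeeds, pass in all remaining rounds and stop.
4. Let $n$ be the number of remaining sellers. Reserve $(1-2/k)B$ and rescale money so that this reserve equals $k^3$. Set $b=k^3/n$ and $\lambda_1=0$. Start INF$(1/k)$ on $A_k$.
5. For $t=1,\dots,n$, while at least $k$ units of the reserve remain:
   - Draw $a_t$ from INF.
   - If $\lambda_ta_t<1$, post $a_t$ and let $r_t$ be the quantity bought. Otherwise, pass and set $r_t=0$.
   - Set $y_t=a_tr_t$, and give INF the gain $g_t=r_t-\lambda_ty_t$.
   - Let $\lambda_{t+1}$ be the projection of $\lambda_t+(y_t-b)/k^2$ onto $[0,16]$.
6. Pass in any remaining rounds.

---

A single payment in line 5 can be as large as $k$. Passing when $\lambda_ta_t\ge1$ nevertheless keeps every gain in $[0,1]$.

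### C. Analysis of PROC-SB

We begin in the random-order model. The first result controls the search and shows that the reserve in line 4 is available. Its proof is in the Appendix.

**Lemma 6.** *If the search returns $k$, it has used at most $4T/k$ sellers and spent at most $2B/k$. Suppose $M^\star>512$, and let $\kappa$ be the largest power of two with $\kappa^3<M^\star$. Then, with probability at least $1-5/\kappa^2$, the search returns $k\in\{\kappa,2\kappa\}$.*

We next bound the loss after the search.

**Theorem 1.** *Let $k\ge8$. Consider $n\ge k^3/2$ sellers in random order, with budget $k^3$ and $V\le16k^3$. Then line 5 buys an expected quantity of at least $V-507k^2$.*

*Proof.* Let $\tau$ be the number of iterations performed, and let $\chi_t=\mathbf 1\{t\le\tau\}$. Both $\chi_t$ and $\chi_t\lambda_t$ are determined before round $t$. Set all gains after $\tau$ to zero. The gain of arm $a$ in round $t$ is then $\chi_t(1-\lambda_ta)^+q_t(a)$.

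Let $x$ attain $V_A$. For the seller with supply function $q^i$, define
$$u_i=\sum_ax_aq^i(a),\qquad z_i=\sum_ax_a\,a\,q^i(a).$$
We have $u_i\in[0,1]$ and $\sum_iu_i=V_A\le16k^3$. We also have $z_i\in[0,k]$ and $\sum_iz_i\le k^3$. Hence $\sum_iu_i^2\le16k^3$ and $\sum_iz_i^2\le k^4$.

Gains are nonnegative and $x$ has mass at most $1$. With $\pi$ denoting the arrival order, Lemma 5(a) gives

$$
G^\star\ge\mathbb E\sum_t\chi_t\big(u_{\pi(t)}-\lambda_tz_{\pi(t)}\big)\ge\mathbb E\sum_{t\le\tau}\Big(\frac{V_A}n-\lambda_tb\Big)-35k^2 .
$$

Here we used $8k^{3/2}+32k^2\le35k^2$. The right side is at most $16k^3$, so multiplying it by $1-5/k$ reduces it by at most $80k^2$. Apply Lemma 3 with $K\le2k$, and use $r_t=g_t+\lambda_ty_t$, to obtain

$$
\mathbb E\sum_{t\le\tau}r_t\ge\mathbb E\Big[\frac{\tau V_A}{n}+\sum_{t\le\tau}\lambda_t(y_t-b)\Big]-119k^2. \tag{2}
$$

Since $0\le y_t\le k$ and $\sum_ty_t\le k^3$, we have $\sum_{t\le\tau}(y_t-b)^2\le k^4+nb^2\le2k^4$. The error terms in Lemma 4 therefore total at most $129k^2$.

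If $\tau=n$, apply that lemma with $\lambda=0$. If $\tau<n$, more than $k^3-k$ has been spent. In that case, apply it with $\lambda=V_A/k^3\le16$, for which
$$\lambda\sum_{t\le\tau}(y_t-b)\ge V_A(1-\tau/n)-16k.$$
In both cases, the bracket in (2) is at least $V_A-131k^2$. Lemma 2 completes the proof. ∎

**Theorem 2.** *In both the random-order and the i.i.d. model, PROC-SB never exceeds the budget and satisfies $\mathbb EX\ge V-2200\,V^{2/3}$.*

*Proof.* Feasibility follows from Lemma 6 and the stopping rule in line 5.

*Random order.* If $M^\star\le512$, then $V\le1024$, so $V\le 11V^{2/3}$ and there is nothing to prove. Otherwise, $\kappa\ge8$, and Lemma 1 gives $\kappa^3<V\le16\kappa^3$. Let $\mathcal E$ be the event that the search returns $k\in\{\kappa,2\kappa\}$.

Condition on the sellers seen during a search for which $\mathcal E$ holds. The remaining sellers are in uniformly random order, and there are $n\ge T/2\ge k^3/2$ of them. Let $V'$ be the value of (1) for these sellers and the reserve. Since $V'\le V\le16k^3$, Theorem 1 gives a conditional expected quantity of at least $V'-2028\kappa^2$.

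Let $V''$ be the value of (1) for the sellers after position $\lfloor4T/\kappa\rfloor$, with budget $(1-2/\kappa)B$. We always have $V''\le V$, and on $\mathcal E$ we have $V''\le V'$. A sum of numbers in $[0,1]$ sampled without replacement has variance at most its mean. Lemma 5(b) therefore gives
$$\mathbb EV''\ge(1-2/\kappa)\big((1-4/\kappa)V-\sqrt V\big)\ge V-6V/\kappa-\sqrt V.$$
Combining these estimates with Lemma 6,

$$
\mathbb EX\ge V-\frac{6V}\kappa-\sqrt V-\frac{5V}{\kappa^2}-2028\kappa^2\ge V-2136\kappa^2 .
$$

Thus $\mathbb EX\ge h(V)$ in all cases, where $h(v)=\max\{0,\,v-2136v^{2/3}\}$.

*I.i.d. arrivals.* Condition on the multiset of sellers, and let $\hat W$ be its total supply. The order is then uniform, so $\mathbb EX\ge\mathbb E\,h(V(\hat W,B))$. The function $h$ is convex, nondecreasing and $1$-Lipschitz. Jensen's inequality and Lemma 5(b) with $\theta=1$ give $\mathbb EX\ge h(V)-\sqrt V$. This proves the claim for $V\ge1$, and it is trivial for $V<1$. ∎

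**Corollary 1.** *In the i.i.d. model, PROC-SB has regret $O(\mathrm{OPT}^{2/3})$, uniformly in $T$ and $B$.*

*Proof.* If $V\ge4400^3$, Theorem 2 gives $V/2\le\mathrm{OPT}\le V$, and the claim follows. Otherwise, the regret is at most $\mathrm{OPT}\le4400\,\mathrm{OPT}^{2/3}$. ∎

Now let seller $i$ have a private cost $c_i$ and a value $v_i\in(0,1]$ that is seen on arrival. Offering the payment $pv_i$ corresponds to the supply function $q^i(p)=v_i\mathbf 1\{c_i\le pv_i\}$. Let $U$ be the largest total value of a set of sellers whose costs sum to at most $B$.

**Corollary 2.** *With random-order arrivals, PROC-SB collects an expected value of at least $(1-1/e)U-O(U^{2/3})$.*

*Proof.* Since $\mathbb EX\ge h(V)$ and $h$ is nondecreasing, it suffices to show that $V\ge(1-1/e)U$. We express the allocation rule of [7] as a random price.

Let $p=r(1-e^{-\xi})$, with $\xi$ uniform on $[0,1]$. The spending $\mathbb E[pW(p)]$ is continuous in $r>0$ and tends to $0$ and $\infty$ at the two ends. Choose $r$ so that it equals $B$. Direct integration gives $\mathbb E[(r-p)\mathbf 1\{p\ge z\}]=((1-1/e)r-z)^+$ for $z\ge0$. Hence
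$$r\,\mathbb EW(p)-B=\sum_i\big((1-1/e)rv_i-c_i\big)^+\ge(1-1/e)rU-B.$$
The law of $p$ is feasible in (1), which proves the claim. ∎

By [7, Section 6], no truthful budget-feasible mechanism, even a randomized offline one, guarantees a ratio above $1-1/e$ as $\max_iv_i/U\to0$. The ratio in Corollary 2 is therefore optimal.

## IV. Ample Budget

We now consider the basic problem with $T/2<B<T$. Put $D=T-B$ and $\ell=\ln(eT/D)$. Posting the price $1$ already buys $\lfloor B\rfloor$ items, so only about $D$ items are at stake. We want a regret bound on that scale.

Write a price as $1-d$, and call $d$ its *discount*. Let $F(d)$ be the probability that it is accepted. We account for every round as one unit, divided between *money* and *slack*:

- An acceptance uses $1-d$ money and $d$ slack, and earns the saving $d$.
- A rejection uses one unit of slack.

Suppose an initial sequence of offers uses money $P\le B$, uses at most $D$ slack, and saves $S$. It has then bought $P+S$ items and left at least $B-P$ sellers. Spending the remaining money at price $1$ gives

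$$
X>B+S-1. \tag{3}
$$

It therefore suffices to maximize savings subject to the two resource constraints. For an integer $k\ge8$, define the grid

$$
\mathcal D_k=\Big\{\frac{jD}{kT}:0\le j\le k\Big\}\cup\Big(\Big\{\frac DT\Big(1+\frac1k\Big)^j:j\ge1\Big\}\cap[0,1]\Big).
$$

It has at most $(k+1)\ell$ points. Rounding a discount $d$ down to this grid reduces it by at most $D/(kT)+d/k$.

A *plan* assigns a nonnegative, possibly fractional, number of offers to each discount. Its money, slack and savings are computed in expectation.

**Lemma 7.** *Some plan on $\mathcal D_k$ uses at most $B$ money and at most $D$ slack, and has savings $S^\star\ge V-B-4D/k$.*

*Proof.* Take a feasible $x$ in (1), supported without loss of generality on $[0,1]$, and consider the plan $Tx$. Let $Q$, $R$ and $S$ be its acceptances, rejections and savings. Then $Q$ is the value of $x$, and we have $Q+R\le T$ and $Q-S\le B$.

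If its slack $R+S$ exceeds $D$, scale the plan by $\theta=D/(R+S)$. Its savings become
$$\theta S=D-\theta R\ge D-R\ge Q-B.$$
In either case, we obtain a plan that meets both constraints and has savings between $Q-B$ and $D$.

Round each discount $d$ down to $d'\in\mathcal D_k$, and multiply its number of offers by $F(d)/F(d')\le1$. Acceptances are unchanged, and slack does not increase. Savings fall by at most $T\cdot D/(kT)+D/k=2D/k$, and money rises by the same amount.

Since $D\le B$, dividing the plan by $1+2/k$ restores feasibility. This loses at most $2D/k$ further savings. The feasible plans on the grid form a compact set, so taking the supremum over $x$ proves the lemma. ∎

### A. Algorithm PROC-AB

Procurement with an Ample Budget (PROC-AB) groups offers into batches. A *batch* at discount $d$ repeats that offer until it has used at least one unit of slack or at least $B/D$ money. Its outcome is $(s,y^1,y^2)$, where $s$ is its savings, $y^1$ is its slack, and $y^2$ is its money multiplied by $D/B$.

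All three numbers lie in $[0,2]$, and $y^1+y^2\ge1$. In these units, both resources have capacity $D$. Batching thus reduces the horizon from $T$ to $O(D)$. We also allow an empty batch, which uses no sellers and has outcome zero.

---

**Algorithm 2: PROC-AB**

1. **Input:** $T,B$. If $D<512\ell$, go to line 4.
2. Set $k=\lfloor(D/\ell)^{1/3}\rfloor$, $N=\lceil2D\rceil$, $b=D/N$ and $\lambda_1=(0,0)$. Start INF$(1/k)$, with the discounts in $\mathcal D_k$ and the empty batch as arms.
3. For $t=1,\dots,N$, while at least $2$ units of each resource remain:
   - Run the batch drawn by INF, and observe $(s_t,y_t^1,y_t^2)$.
   - Give INF the gain $(s_t-\langle\lambda_t,y_t\rangle+4)/6$.
   - For $i=1,2$, let $\lambda^i_{t+1}$ be the projection of $\lambda_t^i+(y_t^i-b)/(2\sqrt N)$ onto $[0,1]$.
4. Post the price $1$ while it is affordable, and then pass.

---

Line 3 respects both capacities. Money and slack add up to the number of sellers used, so it never runs out of sellers.

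### B. Analysis of PROC-AB

**Theorem 3.** *For $T/2<B<T$, PROC-AB has regret $O\big(1+\min\{D,\ D^{2/3}\ell^{1/3}\}\big)$ in the basic problem.*

*Proof.* If $D<512\ell$, the regret is at most $D+1$, and $D\le8D^{2/3}\ell^{1/3}$. Assume from now on that $D\ge512\ell$. Then $k\ge8$ and $k^3\ell\le D$.

Let the plan of Lemma 7 make $n_d$ offers at discount $d$. Let $H_d$ be the expected length of a batch at that discount. By Wald's identity, $n_d/H_d$ batches have the same expected savings, slack and money as $n_d$ offers. Since $y^1+y^2\ge1$, we have $\sum_dn_d/H_d\le2D\le N$.

We can therefore assign probability $n_d/(NH_d)$ to discount $d$, and the remaining probability to the empty batch. This distribution has mean savings $S^\star/N$ and uses at most $b$ of each resource in expectation.

Let $\tau$ be the number of iterations performed, and set later gains to zero. Gains lie in $[0,1]$ and there are at most $3k\ell$ arms. By Lemma 3, the expected gain of INF is within $5N/k+6k^2\ell=O(D/k)$ of that of the distribution above. The additive shift in the gains cancels in this comparison, leaving

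$$
\mathbb E\sum_{t\le\tau}s_t\ge\mathbb E\Big[\frac{\tau S^\star}N+\sum_{i=1}^2\sum_{t\le\tau}\lambda_t^i(y_t^i-b)\Big]-O(D/k). \tag{4}
$$

For each resource, the error terms in Lemma 4 total at most $2\sqrt N$. If $\tau=N$, apply that lemma with $\lambda=0$ for both resources.

If $\tau<N$, some resource $i$ has total consumption above $D-2$. Use $\lambda=S^\star/D\le1$ for that resource and $\lambda=0$ for the other. Then
$$\frac{S^\star}D\sum_{t\le\tau}(y_t^i-b)\ge S^\star(1-\tau/N)-2.$$
In both cases, the bracket in (4) is at least $S^\star-4\sqrt N-2$.

Since $\sqrt N=O(D/k)$, inequality (3) and Lemma 7 give $\mathbb EX\ge V-O(D/k)$. Finally, $D/k=O(D^{2/3}\ell^{1/3})$, and $D^{2/3}\ell^{1/3}\le D$ in this range. ∎

## V. Lower Bound

We construct a market in which every discount produces savings and rejections at the same expected rate. Any discount between $D/T$ and $1$ can make up the shortfall $D$ within the horizon. An improvement by a factor $1+\varepsilon$ can therefore be hidden in any of about $\ln(T/D)/\varepsilon$ places.

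**Theorem 4.** *Let $T/2\le B<T$, $D=T-B$ and $L=\ln(T/D)$. Then*
$$\mathcal R(T,B)\ge\tfrac1{432}\min\{D,\ D^{2/3}L^{1/3}\}-21 .$$

*Proof.* We may assume $D\ge15$, since the bound is otherwise negative. Set

$$
\varepsilon=\tfrac1{36}\min\{1,(L/D)^{1/3}\},\qquad K=\lfloor L/\varepsilon\rfloor,\qquad d_j=\frac DT(1+\varepsilon)^j\quad(0\le j\le K).
$$

Then $d_K\le1$. Since $L\ge\ln2$, we also have $K\ge24$ and $K\ge L/(2\varepsilon)\ge1152\,\varepsilon^2D$.

*The instances.* We specify a cost distribution by its rejection probability $G(d)=\mathbb P(c>1-d)$ for $d\in[0,1]$. Instance $0$ has $G_0(d)=d/(1+d)$. For $1\le j\le K$, let $I_j=(d_{j-1},d_j]$. Instance $j$ has $G_j=G_0(d_{j-1})$ on $I_j$, and $G_j=G_0$ elsewhere. Each of these functions is nondecreasing, left-continuous and zero at $0$, so it defines a distribution on $[0,1]$.

In instance $j$, the expected saving minus the rejection probability of one offer is $d-(1+d)G_j(d)$. This is zero outside $I_j$. For $d\in I_j$,

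$$
d-(1+d)G_j(d)=\frac{d-d_{j-1}}{1+d_{j-1}}\le\varepsilon G_j(d), \tag{5}
$$

with equality at $d=d_j$.

*The loss of an arbitrary policy.* Let $R_t$ and $S_t$ be the rejections and savings after $t$ rounds. Let $\sigma$ be the first round with $R_t+S_t\ge D$, or the last round played if there is no such round. We claim that
$$T-X\ge\tfrac12(D+R_\sigma-S_\sigma).$$
We always have $T-X\ge R_\sigma$, which proves the claim if $R_\sigma+S_\sigma\ge D$. Otherwise, the budget gives $X\le B+S_\sigma$, and the claim follows by averaging the two inequalities. This argument also covers the convention of [1], in which the process halts at an unaffordable purchase.

Let $Z_j$ count the rejections up to round $\sigma$ at discounts in $I_j$. Summing (5) up to this bounded stopping time gives

$$
\mathbb E_j[T-X]\ge\frac D2-\frac\varepsilon2\,\mathbb E_jZ_j. \tag{6}
$$

We always have $\sum_jZ_j\le D+1\le2D$. Fix $j\ge1$ with $\mathbb E_0Z_j\le2D/K$.

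For $d\in I_j$, we have $0\le G_0(d)-G_j(d)\le\varepsilon G_j(d)$ and $G_j(d)\le1/2$. The Bernoulli divergence therefore satisfies
$$\mathrm{kl}(G_0(d),G_j(d))\le\frac{(G_0(d)-G_j(d))^2}{G_j(d)(1-G_j(d))}\le2\varepsilon^2G_0(d).$$
By the chain rule, the divergence of the law of the history up to $\sigma$ in instance $0$ from its law in instance $j$ is at most $2\varepsilon^2\mathbb E_0Z_j$. Pinsker's inequality gives

$$
\mathbb E_jZ_j\le\frac{2D}K+2D\varepsilon\sqrt{\frac{2D}K}\le\frac D6 .
$$

By (6), the policy has $\mathbb E_j[T-X]\ge D/2-\varepsilon D/12$.

*The loss of an informed policy.* Consider the policy that offers discount $d_j$ while $R_t+S_t<D$ and the offer is affordable. Afterwards, it posts $1$ while that is affordable, and then passes.

If it reaches $R_t+S_t\ge D$, its remaining money suffices to buy from all remaining sellers. If it runs short of money first, it has bought more than $B-1$ items. In either case, $T-X\le D+1$.

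Couple this policy with an unlimited run that offers $d_j$ forever. In that run, let $Y_t=R_t+S_t$, and let $\sigma'$ be the first time at which $Y_t\ge D$. By the equality in (5), the increments of $Y_t$ have mean
$$(2+\varepsilon)G_0(d_{j-1})\ge\frac{4D}{3T}.$$
Wald's identity gives $(2+\varepsilon)\mathbb ER_{\sigma'}=\mathbb EY_{\sigma'}\le D+1$.

If $Y_T\ge D+1$, the unlimited run spends at most $B-1$ in its first $T$ rounds. The informed policy then has $T-X=R_{\sigma'}$.

Put $\mu=\mathbb EY_T\ge4D/3$. We have $\operatorname{Var}Y_T\le\mu$ and $D+1\le4\mu/5$. Chebyshev's inequality gives $\mathbb P(Y_T<D+1)\le25/\mu$, so this event contributes at most $20$ to the expected loss. Hence, in instance $j$,

$$
T-\mathrm{OPT}\le\frac{D+1}{2+\varepsilon}+20\le\frac D2-\frac{\varepsilon D}6+21 .
$$

The arbitrary policy therefore has regret at least $\varepsilon D/12-21$ in instance $j$. ∎

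**Theorem 5.** *There are absolute constants $c,C>0$ such that, for every $T$ and every $0<B<T$,*

$$
c\,\varphi-C\le\mathcal R(T,B)\le C(\varphi+1),\qquad \varphi=\min\Big\{D,\ D^{2/3}\ln^{1/3}\frac{eT}D\Big\},\quad D=T-B .
$$

*Proof.* For $B>T/2$, combine Theorems 3 and 4, noting that $L\le\ell\le3L$.

For $B\le T/2$, we have $\varphi=\Theta(T^{2/3})$, and Corollary 1 gives the upper bound. For the lower bound, take the instances for budget $T/2$ and multiply all costs by $\beta=2B/T\le1$. A policy with budget $B$ for the scaled instances can be simulated with budget $T/2$ on the original ones, by posting $\min\{p/\beta,1\}$ in place of $p$. The informed policy transfers in the other direction, by multiplying its prices by $\beta$. The bound of Theorem 4 for budget $T/2$ therefore holds for budget $B$ as well. ∎

## VI. Conclusion and Future Extensions

We determined the minimax regret of dynamic procurement for every horizon and budget, up to absolute constants. When the budget is scarce, a search over allocation equivalents finds the price scale and yields regret $O(\mathrm{OPT}^{2/3})$. When it is ample, the shortfall $T-B$ governs the regret, together with an unavoidable factor for the number of useful discount scales.

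Our constants are large, and we have not evaluated the algorithms empirically. We also treated one good and one budget. The question in [1] about procurement with several budgets is not addressed here. There, changing one price can move sellers between goods, so the monotone rounding in Lemmas 2 and 7 does not apply.

## Appendix

**Proof of Lemma 3.** Define
$$\Phi(\hat G)=\min_{\nu>\max_a\hat G_a}\Big\{\nu+\frac K{\gamma^2}\sum_a\frac1{\nu-\hat G_a}\Big\}.$$
The minimizer is the value of $\nu$ used by INF. We have $\Phi(0)=2K/\gamma$ and $\Phi(\hat G)\ge\max_a\hat G_a$.

Fix a round and write $\delta_a=\nu-\hat G_a$, so that $1/\delta_a=\gamma\sqrt{w_a/K}$. Then
$$P_a\ge\gamma(w_a+1/K)\ge2/\delta_a.$$
If arm $a$ is drawn, its increment $\hat g=g/P_a$ is thus at most $\delta_a/2$. The same $\nu$ remains admissible after the update, so $\Phi$ increases by at most

$$
\frac K{\gamma^2}\Big(\frac1{\delta_a-\hat g}-\frac1{\delta_a}\Big)=\frac{w_a\hat g}{1-\hat g/\delta_a}\le w_a\hat g+\frac{2w_a\hat g^2}{\delta_a}.
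$$

Since $g^2\le g$ and $w_a/P_a\le2$, the conditional expected increase is at most

$$
\sum_aw_a\bar g_t(a)+4\gamma\sum_a\sqrt{\frac{w_a}K}\,\bar g_t(a)\le(1+2\gamma)\sum_aw_a\bar g_t(a)+\frac{2\gamma}K\sum_a\bar g_t(a).
$$

Let $H=\mathbb E\sum_t\sum_aw_{t,a}\bar g_t(a)$. The scores are unbiased, so summing over rounds gives
$$G^\star\le2K/\gamma+(1+2\gamma)H+2\gamma G^\star.$$
Thus $H\ge(1-4\gamma)G^\star-2K/\gamma$. The lemma follows because $\mathbb E\sum_tg_t\ge(1-\gamma)H$. ∎

**Proof of Lemma 4.** Projection does not increase the distance to $\lambda$, so
$$(\lambda_{t+1}-\lambda)^2\le(\lambda_t-\lambda)^2+2\eta(\lambda_t-\lambda)z_t+\eta^2z_t^2.$$
Sum over $t\le\tau$ and use $(\lambda_1-\lambda)^2\le\Lambda^2$. ∎

**Proof of Lemma 5.** (a) Given the past, the mean of $z_{\pi(t)}$ is the average of the $n-t+1$ remaining numbers. These form a uniform sample without replacement. Their average has mean $\bar z$ and variance at most $\sum_iz_i^2/(n(n-t+1))$. The expectation of the $t$-th term is bounded in absolute value by the square root of this quantity. Sum over $t$, using $\sum_{s\le n}s^{-1/2}\le2\sqrt n$.

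(b) Let $x$ be feasible for $W$. Multiplying it by $\min\{1,W/\hat W\}$ gives a feasible measure for $\hat W$, with value $\int\min\{\hat W,W\}\,dx$. For every $p$,
$$\mathbb E\min\{\hat W(p),W(p)\}\ge\theta W(p)-\mathbb E|\hat W(p)-\theta W(p)|\ge\theta W(p)-\sqrt{W(p)}.$$
By Cauchy–Schwarz, $\int\sqrt W\,dx\le\sqrt V$. Integrate and take the supremum over $x$. ∎

**Proof of Lemma 6.** Phase $j$ uses at most $2T/2^j$ sellers. It buys at most $4^j/2+1\le4^j$ units, so it spends at most $B/2^j$. Summing over $j\ge\log_2k$ proves the first claim.

If phase $j$ is reached, all earlier phases ran to their full length. Phase $j$ is therefore assigned a fixed block of positions. Let $X_j$ be the total supply of that block at price $B/8^j$. When reached, the phase succeeds exactly if $X_j\ge4^j/2$. Moreover, $\operatorname{Var}X_j\le\mathbb EX_j$.

Write $\kappa=2^{j^\star}$. Since $512<M^\star\le T$, the index $j^\star$ lies in the range of the search. Lemma 1 gives $\mathbb EX_{j^\star}\ge2^{-j^\star}8^{j^\star}=\kappa^2$. By Chebyshev's inequality,
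$$\mathbb P(X_{j^\star}<\kappa^2/2)\le4/\kappa^2.$$

For $j\ge j^\star+2$, Lemma 1 gives $W(B/8^j)\le M^\star\le8^{j-1}$, so $\mathbb EX_j\le4^j/4$. Chebyshev's inequality now gives $\mathbb P(X_j\ge4^j/2)\le4^{1-j}$. These probabilities sum to at most $1/(3\kappa^2)$. Outside all of these events, the search stops in phase $j^\star+1$ or $j^\star$. ∎
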